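# The Worst-Case Ratio of Sequential Orthogonal Sparse PCA with $r$ Components Is $r^{-1/2+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Sparse Principal Component Analysis (SPCA) seeks orthonormal directions of large variance, each with at most $p$ nonzero entries. The GS-SPCA algorithm of Cheng and Hu computes these directions one at a time and certifies that each is optimal given its predecessors. This work determines, up to a subpolynomial factor, what such certificates guarantee about the total variance of $r$ components.

First, we prove that sequential components always explain at least a $1/(8\sqrt r)$ fraction of the joint optimum. The guarantee extends to $\varepsilon$-optimal solutions. Second, we show that the exponent $1/2$ is **tight**. For all large $r$ and every $p\ge r^2$, we construct a covariance matrix on which the fraction is at most $2^{O(\sqrt{\log r})}/\sqrt r$. On this matrix every subproblem is feasible and has a unique solution up to sign, and optimizing $\sqrt r$ components at a time gives no improvement. The construction rests on a **decomposition theorem** for tight frames in which three mutually unbiased bases are simultaneously sparse.

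## 1 Introduction

Principal component analysis (PCA) summarizes a covariance matrix by a few orthonormal directions of large variance. These directions can be found one at a time: by Ky Fan's theorem [1], the first $r$ greedy choices are also the best $r$ directions jointly. Sparse PCA allows each direction at most $p$ nonzero entries. This makes the components easier to interpret, but even the first one becomes NP-hard to compute [2].

With several components, one may optimize jointly or sequentially. For the joint problem, Cory-Wright and Pauphilet [3] obtain instance-specific bounds from relaxations. Del Pia and Zhou [4] prove NP-hardness for two components and rank two, and give an approximation scheme when the rank and the number of components are fixed. Sequential methods solve smaller problems, but the usual deflation schemes [5] need not return orthogonal sparse vectors.

Cheng and Hu [6] impose orthogonality exactly at every step. Their GS-SPCA algorithm solves each resulting subproblem to optimality, and their branch-and-bound and thresholding variants do so within a certified additive error. They point out that these certificates do not imply joint optimality. In their $3\times3$ example, a tie at the first step leads to two components of total variance either $10$ or $11$. They propose selecting the better path as a direction for future work.

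The closest other negative results known to us concern different procedures. For components with disjoint supports, Asteris et al. [7] give an example in which greedy selection loses a factor close to two. Kumar et al. [8] show that deflating by an approximate sparse eigenvector can make the next eigenvector dense. We know of no published result that determines how the loss of sequential orthogonal SPCA grows with $r$.

In this work, we show that the worst-case loss is $r^{1/2+o(1)}$. The main difficulty is to produce this loss when $p$ is much larger than $r$. In that regime every support of size $p$ contains a feasible subspace of dimension at least $p-r$, so counting constraints cannot rule out good components. Moreover, the vectors that obstruct the algorithm must themselves be sparse, exactly orthogonal, and optimal at their own steps.

The **contributions** of this paper are the following.

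1. **A joint guarantee from stage-wise certificates (in Section 4).** On every covariance matrix, sequential SPCA is within a factor $\min\{p,8\sqrt r\}$ of the joint optimum (Theorem 4.2). The bound extends to the accelerated algorithms of [6].

2. **A decomposition theorem for sparse vectors (in Section 5).** We construct tight frames in which three mutually unbiased bases are sparse. Up to a small remainder, every sparse combination of frame vectors is an $\ell_1$-bounded combination of these three bases (Theorem 5.1).

3. **A matching family of covariance matrices (in Section 6).** For every $p\ge r^2$, the loss can be $r^{1/2-o(1)}$ (Theorem 6.4). Tie-breaking does not reduce it, nor does joint optimization of up to $\sqrt r$ consecutive components.

## 2 Notation

Throughout, $Q\in\mathbb R^{n\times n}$ is symmetric positive semi-definite and $1\le p,r\le n$. We write $x[j]$ for the $j$-th entry of $x$ and $e_i$ for the $i$-th standard basis vector. A vector is *$p$-sparse* if $\|x\|_0\le p$, in which case $\|x\|_1\le\sqrt p\,\|x\|_2$.

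A sequence of vectors is *admissible* if it is orthonormal and its members are $p$-sparse. Its *total variance* is $\sum_k x_k^\top Qx_k$. A matrix $\Phi$ is an *isometry* if $\Phi^\top\Phi=I$, that is, if its rows form a normalized tight frame.

## 3 Sequential and Joint Sparse Principal Component Analysis

Let $\mathrm{OPT}_r$ be the largest total variance of an admissible sequence of length $r$. Given admissible $x_1,\dots,x_{k-1}$, the *$k$-th SPCA subproblem* of [6] is

$$
v_k^*=\max\{x^\top Qx:\ \|x\|_2=1,\ \|x\|_0\le p,\ x\perp x_1,\dots,x_{k-1}\}.
\tag{1}
$$

It is feasible whenever $k\le p$. To cover larger $k$ as well, we allow a sequence to stop if (1) is infeasible.

**Definition 3.1 (Runs and the worst-case ratio).** A *run* is an admissible sequence $x_1,\dots,x_m$ such that either $m=r$, or $m<r$ and the $(m+1)$-th subproblem is infeasible. We set $v_k^*=0$ for $m<k\le r$.

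The run is *$\varepsilon$-optimal* if $x_k^\top Qx_k\ge v_k^*-\varepsilon$ for all $k\le m$, and *exact* if this holds with $\varepsilon=0$. The *worst-case ratio* is

$$
\rho(r,p)=\inf\frac{\sum_{k\le m}x_k^\top Qx_k}{\mathrm{OPT}_r},
$$

where the infimum is over all $n\ge\max\{p,r\}$, all $Q\ne0$, and all exact runs.

Along any run, the values $v_k^*$ are non-increasing. We begin with an elementary bound.

**Proposition 3.2.** *Every run satisfies $\mathrm{OPT}_r\le\min\{p,r\}\sum_{k=1}^r v_k^*$.*

*Proof.* Clearly $\mathrm{OPT}_r\le rv_1^*$. Let $d_1\ge d_2\ge\cdots$ be the diagonal entries of $Q$, followed by zeros. An optimal sequence is supported on at most $rp$ coordinates, and its total variance is at most the trace of the corresponding principal submatrix. Thus

$$
\mathrm{OPT}_r\le\sum_{j=1}^{rp}d_j\le p\sum_{k=1}^r d_{(k-1)p+1}.
$$

The first $k-1$ components use at most $(k-1)p$ coordinates, and every unused coordinate vector is feasible. Hence $v_k^*\ge d_{(k-1)p+1}$ for $k\le m$. If $m<r$, then no coordinate is unused. In that case $n\le mp$, and both sides vanish for $k>m$. ∎

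## 4 A Square-Root Guarantee for Orthogonal SPCA

To compare a run with the joint optimum, we project the optimal components away from the components already chosen. Projection destroys sparsity, so we first show how to restore it without losing orthogonality.

### 4.1 Sparsification with Exact Orthogonality

The next lemma combines two known ideas. Randomized rounding relates the $\ell_1$ and $\ell_0$ versions of single-component SPCA, as in Dey et al. [9]. Rounding to a vertex of a polytope preserves linear constraints, as in the cube method of Deville and Tillé [10].

**Lemma 4.1.** *Let $x_1,\dots,x_k$ be admissible, with $k<p$. Every $z\perp x_1,\dots,x_k$ satisfies*

$$
z^\top Qz\le v_{k+1}^*\left(\|z\|_2^2+\frac{\|z\|_1^2}{p-k}\right).
$$

*Proof.* Assume $z\ne0$, and let $S$ be its support. For $j\in S$, put $\pi_j=\min\{1,(p-k)|z[j]|/\|z\|_1\}$. For $\omega\in[0,1]^S$, let $z_\omega$ be the vector supported on $S$ with $z_\omega[j]=\omega_jz[j]/\pi_j$. The polytope

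$$
\Big\{\omega\in[0,1]^S:\ \sum_j\omega_j=\sum_j\pi_j,\quad z_\omega\perp x_1,\dots,x_k\Big\}
$$

contains $\pi$. Hence there is a random vertex $\omega$ with $\mathbb E\,\omega=\pi$, and then $\mathbb E\,z_\omega=z$.

A vertex has at most $k+1$ entries in $(0,1)$, and its entries sum to at most $p-k$. If it has no fractional entry, it is $(p-k)$-sparse. Otherwise at most $p-k-1$ of its entries equal $1$. In both cases $z_\omega$ is $p$-sparse. Convexity and $\omega_j^2\le\omega_j$ now give

$$
z^\top Qz\le\mathbb E\,z_\omega^\top Qz_\omega\le v_{k+1}^*\,\mathbb E\|z_\omega\|_2^2\le v_{k+1}^*\sum_{j\in S}\frac{z[j]^2}{\pi_j}.
$$

The claim follows from $1/\pi_j\le1+\|z\|_1/((p-k)|z[j]|)$. ∎

### 4.2 From Stage-Wise to Joint Optimality

**Theorem 4.2 (Square-root guarantee).** *Every run satisfies*

$$
\mathrm{OPT}_r\le\min\{p,8\sqrt r\}\sum_{k=1}^r v_k^*.
$$

*In particular, $\rho(r,p)\ge1/\min\{p,8\sqrt r\}$.*

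*Proof.* Write $G=\sum_{k=1}^rv_k^*$. By Proposition 3.2, we may assume $r>64$ and $p>8\sqrt r$. Put $k=\lceil\sqrt r\rceil-1$. The run has at least $\min\{p,r\}>k$ components. Also, $p/(p-k)\le8/7$ and $v_{k+1}^*\le G/\sqrt r$.

Let $P$ be the orthogonal projection onto $\operatorname{span}\{x_1,\dots,x_k\}$. Let $y_1,\dots,y_r$ be jointly optimal, and put $z_i=y_i-Py_i$. Expanding $Py_i$ in the $p$-sparse vectors $x_j$ gives

$$
\|z_i\|_1\le\sqrt p+\sqrt{pk}\,\|Py_i\|_2.
$$

Since the $y_i$ are orthonormal, $\sum_i\|Py_i\|_2^2\le k$. Hence $\sum_i\|z_i\|_1^2\le p(\sqrt r+k)^2\le4pr$, and Lemma 4.1 yields

$$
\sum_i z_i^\top Qz_i\le v_{k+1}^*\Big(r+\frac{32r}{7}\Big)\le\frac{39}{7}\sqrt r\,G.
$$

On the other hand, $\sum_i(Py_i)^\top Q(Py_i)\le\operatorname{tr}(PQP)\le G$. By the triangle inequality and $r>64$,

$$
\sqrt{\mathrm{OPT}_r}\le\Big(1+\sqrt{39/7}\;r^{1/4}\Big)\sqrt G\le\sqrt8\;r^{1/4}\sqrt G.\qquad∎
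$$

*Remark 4.3 (Approximate solutions).* Theorem 4.2 does not require an exact run. An $\varepsilon$-optimal run therefore has total variance at least

$$
\frac{\mathrm{OPT}_r}{\min\{p,8\sqrt r\}}-r\varepsilon.
$$

By [6, Theorem 6.2], a run produced by threshold decomposition with threshold $\delta$ satisfies this bound with $2p\delta+\varepsilon$ in place of $\varepsilon$.

## 5 Decomposition Theorem for Sparse Vectors in Tight Frames

The lower-bound construction needs a coordinate system in which three prescribed bases are sparse and account for essentially all sparsity. Fix an integer $h\ge700$, and put

$$
q=2^h,\qquad N=q^2,\qquad\Lambda=2^{5\sqrt h}.
$$

Let $M\ge q^3/100$ be an integer, and put $s=Mq$. For a vector of any dimension, define

$$
\|z\|_*=\|z\|_2+\|z\|_1/\sqrt s.
$$

This norm is comparable to the Euclidean norm on $O(s)$-sparse vectors.

**Theorem 5.1 (Decomposition for sparse vectors).** *There are orthogonal matrices $B_1,\dots,B_4\in\mathbb R^{N\times N}$ and isometries $\Phi_1,\dots,\Phi_4\in\mathbb R^{MN\times N}$ with the following properties.*

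1. *For $j\ne l$, every entry of $B_j^\top B_l$ is $\pm1/q$.*
2. *For $j\ne l$, every column of $\Phi_jB_l$ is $s$-sparse.*
3. *For every $j$ and every $z\in\mathbb R^{MN}$, there is a decomposition*

$$
\Phi_j^\top z=\sum_{l\ne j}B_la_l+g,\qquad
\sum_{l\ne j}\|a_l\|_1\le\Lambda\|z\|_*,\qquad
\|g\|_2\le\frac{\Lambda}{\sqrt q}\|z\|_*.
$$

*Proof.* See Appendix A. ∎

The bases are real mutually unbiased bases of Kerdock type [11]. The frame vectors are characters restricted to cosets of subspaces, analogous to the Dirac combs of Donoho and Stark [12]. For $q=2$, this configuration is the Mermin–Peres square [13]. Properties 1 and 2 come from these classical structures. The new statement is Property 3, in which the basis $B_j$ is absent from the decomposition for $\Phi_j$.

## 6 Worst-Case SPCA via Mutually Unbiased Bases

We now build sparse orthonormal vectors $x_1,\dots,x_{3N}$ and an $N$-dimensional subspace $W$ orthogonal to them. There are $N$ orthonormal sparse vectors that are each strongly correlated with $W$. However, a sparse unit vector orthogonal to $x_1,\dots,x_k$ has squared projection at most $q^{1+o(1)}/k$ on $W$. The covariance matrix will force the algorithm to choose the $x_k$ and miss $W$.

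### 6.1 Construction of the Components

Keep the notation of Section 5, and assume $4s\le p\le8s$. For $c\in\{1,2,3\}$, let $H_c\in\mathbb R^{N\times3N}$ be the concatenation of the three matrices $B_c^\top B_l$ with $l\ne c$. Let $H_{c,k}$ consist of its first $k$ rows.

**Lemma 6.1.** *The columns of $B_1,B_2,B_3$ can be ordered so that, for all $c\le3$, $1\le k\le N$ and $\alpha\in\mathbb R^{3N}$,*

$$
\|\alpha\|_2^2\le\frac Nk\|H_{c,k}\alpha\|_2^2+5\sqrt h\,\frac qk\|\alpha\|_1^2.
$$

*Proof.* Order the columns of $B_c$ uniformly at random. The matrix $\frac NkH_{c,k}^\top H_{c,k}$ has unit diagonal. Each off-diagonal entry is an average of $k$ signs sampled without replacement from a population with mean $0$ or $\pm1/q$.

By Hoeffding's inequality [14], such an average deviates from the mean by $\tau$ or more with probability at most $2e^{-k\tau^2/2}$. Take $\tau=4\sqrt{h/k}$. The failure probability over all pairs of columns and all $k$ is at most $9N^3e^{-8h}<1$.

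Thus, for some ordering, all off-diagonal entries have absolute value at most $1/q+4\sqrt{h/k}$. This is at most $5\sqrt h\,q/k$ because $k\le q^2$, and the inequality follows. Reordering $B_c$ only permutes the columns of the other matrices $H_{c'}$, so the three orderings can be chosen separately. ∎

Fix these orderings; Theorem 5.1 is unaffected. We combine the four frames using the orthogonal matrix

$$
R=\frac1{\sqrt{21}}
\begin{bmatrix}
0&4&-1&2\\
-1&0&4&2\\
4&-1&0&2\\
2&2&2&-3
\end{bmatrix}.
$$

Its first three diagonal entries vanish, while its last row has no zero entry.

The space $\mathbb R^n$ consists of four *main blocks* of size $MN$ and $3N$ *private blocks* of size $s$. The private blocks are indexed by pairs $(c,i)$ with $c\le3$ and $i\le N$, and have indicator vectors $\mathbf 1_{c,i}$. For $c\le4$, define $U_c\in\mathbb R^{n\times N}$ by

$$
U_cv=(R_{c1}\Phi_1v,\ R_{c2}\Phi_2v,\ R_{c3}\Phi_3v,\ R_{c4}\Phi_4v;\ 0).
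$$

These are isometries with mutually orthogonal ranges. Put

$$
x_{3(i-1)+c}=\frac1{\sqrt2}\Big(U_cB_ce_i+\frac{\mathbf 1_{c,i}}{\sqrt s}\Big),\qquad c\le3,\quad i\le N.
\tag{2}
$$

The vectors (2) are orthonormal. They are $4s$-sparse by Theorem 5.1(2) and $R_{cc}=0$, so they are admissible.

Let $P_X$ be the orthogonal projection onto their span. Let $W$ be the range of $U_4$, with projection $P_W=U_4U_4^\top$. Then $P_WP_X=0$.

### 6.2 Sparse Vectors Orthogonal to the First Components

**Lemma 6.2.** *If $1\le k\le N$ and $z\perp x_1,\dots,x_{3k}$, then*

$$
\|P_Wz\|_2^2\le3600\sqrt h\,\Lambda^2\,\frac qk\,\|z\|_*^2.
$$

*Proof.* Assume $\|z\|_*=1$.

**Decomposition.** Let $z_1,\dots,z_4$ be the main blocks of $z$. Theorem 5.1(3) gives

$$
\Phi_j^\top z_j=\sum_{l=1}^4B_la_{jl}+g_j,\qquad a_{jj}=0,\qquad
\sum_l\|a_{jl}\|_1\le\Lambda,\qquad\|g_j\|_2\le\Lambda/\sqrt q.
$$

Put $\alpha_{cl}=\sum_jR_{cj}a_{jl}$ and $\bar g_c=\sum_jR_{cj}g_j$. Every row of $R$ has $\ell_1$-norm at most $2$, so for $c\le4$,

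$$
U_c^\top z=\sum_lB_l\alpha_{cl}+\bar g_c,\qquad
\sum_l\|\alpha_{cl}\|_1\le2\Lambda,\qquad
\|\bar g_c\|_2\le2\Lambda/\sqrt q.
\tag{3}
$$

**Use of orthogonality.** Fix $c\le3$, and put $\alpha=(\alpha_{cl})_{l\ne c}$ and $u=H_{c,k}\alpha$. Define $\sigma[i]=\langle z,\mathbf 1_{c,i}\rangle/\sqrt s$, so that $\|\sigma\|_1\le1\le\Lambda$. By (2) and (3), the hypothesis gives

$$
u[i]=-(\alpha_{cc}+\sigma)[i]-(B_c^\top\bar g_c)[i],\qquad i\le k.
$$

The entries of $H_c$ are $\pm1/q$, so $\|u\|_\infty\le2\Lambda/q$. Multiplying the last display by $u[i]$ and summing over $i\le k$ yields

$$
\|u\|_2^2\le\frac{6\Lambda^2}q+\frac{2\Lambda}{\sqrt q}\|u\|_2.
$$

Hence $\|u\|_2\le4\Lambda/\sqrt q$. Lemma 6.1 now gives $\|\alpha\|_2^2\le(16+20\sqrt h)\Lambda^2q/k$. Therefore

$$
\|\alpha_{cl}\|_2\le\Delta:=6h^{1/4}\Lambda\sqrt{q/k}\qquad(c\le3,\ l\ne c).
\tag{4}
$$

**Use of the missing basis.** Since $R$ is orthogonal, for every $l\le4$ we have

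$$
0=a_{ll}=\sum_{c=1}^4R_{cl}\alpha_{cl}.
$$

If $l\le3$, the term with $c=l$ vanishes because $R_{ll}=0$. Solving for $\alpha_{4l}$ and applying (4) gives $\|\alpha_{4l}\|_2\le\frac52\Delta$. For $l=4$, the same equation gives $\|\alpha_{44}\|_2\le2\Delta$. Finally, by (3) and $k\le q^2$,

$$
\|P_Wz\|_2=\|U_4^\top z\|_2\le\tfrac{19}2\Delta+2\Lambda/\sqrt q\le10\Delta.\qquad∎
$$

To identify exact maximizers, we need a bound that vanishes when $z$ lies in the span of the $x_j$. The private blocks provide it. Put

$$
\theta=10^7\sqrt h\,\Lambda^2q.
$$

**Lemma 6.3.** *If $0\le k\le3N$ and $z$ is $p$-sparse and orthogonal to $x_1,\dots,x_k$, then*

$$
\|P_Wz\|_2^2\le\frac{\theta}{\max\{\theta,k\}}\,\|(I-P_X)z\|_2^2.
$$

*Proof.* Write $z^\perp=(I-P_X)z$. Since $P_Wz=P_Wz^\perp$, we may assume $k>\theta$.

Put $\beta_j=\langle z,x_j\rangle$. Let $J$ be the set of indices $j$ such that $z$ has more than $s/2$ nonzero entries in the private block of $x_j$. Then $|J|\le2p/s\le16$. For $j\notin J$, the vector $z^\perp$ equals $-\beta_j/\sqrt{2s}$ on at least $s/2$ coordinates of that block. Hence

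$$
\sum_{j\notin J}\beta_j^2\le4\|z^\perp\|_2^2.
$$

The vector $z'=z-\sum_{j\in J}\beta_jx_j$ therefore satisfies $\|z'\|_2^2\le5\|z^\perp\|_2^2$. It is $72s$-sparse, so

$$
\|z'\|_*^2\le100\|z'\|_2^2\le500\|z^\perp\|_2^2.
$$

It is also orthogonal to $x_1,\dots,x_k$, and $P_Wz'=P_Wz$. Apply Lemma 6.2 to $z'$, with $\lfloor k/3\rfloor\ge k/5$ in place of $k$. The resulting constant is $3600\cdot5\cdot500<10^7$. ∎

### 6.3 Tightness of the Square-Root Guarantee

**Theorem 6.4 (Matching example).** *For all sufficiently large $r$ and every $p\ge r^2$, there are a positive semi-definite matrix $Q$ of order $n\le4rp$ and an admissible sequence $x_1,\dots,x_r$ with the following properties.*

1. *Let $k\ge0$ and $1\le b\le\max\{\sqrt r,k\}$, with $k+b\le r$. Among admissible sequences of length $b$ orthogonal to $x_1,\dots,x_k$, the sequence $x_{k+1},\dots,x_{k+b}$ has maximum total variance, and every maximizer spans the same subspace. In particular, $x_1,\dots,x_r$ is the only exact run, up to signs.*
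2. *We have $\mathrm{OPT}_r\ge\frac{17}{21}r$, whereas*

$$
\sum_{k=1}^rx_k^\top Qx_k\le\frac{17}{21}\,2^{8\sqrt{\log_2r}}\sqrt r.
$$

*Consequently, for such $r$ and $p$,*

$$
\frac1{8\sqrt r}\le\rho(r,p)\le\frac{2^{8\sqrt{\log_2r}}}{\sqrt r}.
$$

*Proof.* **Parameters.** Let $N=q^2$ be the smallest power of $4$ with $N\ge r$, and let $M=\lfloor p/(4q)\rfloor$. Since $p\ge r^2>q^4/16$, we have $M\ge q^3/100$ and $4s\le p\le8s$. The construction above applies, with $n=4MN+3Ns\le Np\le4rp$. Define

$$
Q=P_W+\sum_{j=1}^{3N}\lambda_jx_jx_j^\top,\qquad\lambda_j=\frac{4\theta}{\theta+j}.
\tag{5}
$$

**Optimality of each step.** Let $k$ and $b$ be as in part 1. Put $\eta=\theta/\max\{\theta,k\}$ and

$$
Q'=\sum_{j=k+1}^{3N}\lambda_jx_jx_j^\top+\eta(I-P_X).
$$

By Lemma 6.3, $z^\top Qz\le z^\top Q'z$ for every $p$-sparse $z\perp x_1,\dots,x_k$. Since $\theta\ge\sqrt r$, we have $\theta+k+b\le3\max\{\theta,k\}$, and so $\lambda_{k+b}>\eta$. Thus $\lambda_{k+1},\dots,\lambda_{k+b}$ are strictly larger than all other eigenvalues of $Q'$.

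By Ky Fan's theorem [1], any $b$ orthonormal vectors have total variance at most $\lambda_{k+1}+\dots+\lambda_{k+b}$ with respect to $Q'$. Because of the eigenvalue gap, equality requires their span to be that of $x_{k+1},\dots,x_{k+b}$. These vectors attain the same value with respect to $Q$, which proves part 1.

**The joint optimum.** For $i\le r$, put

$$
y_i=\frac1{\sqrt{17}}\,(0,\ 2\Phi_2B_1e_i,\ 2\Phi_3B_1e_i,\ -3\Phi_4B_1e_i;\ 0).
$$

These vectors are orthonormal and $3s$-sparse, and $U_4^\top y_i=\sqrt{17/21}\,B_1e_i$. Hence $y_i^\top Qy_i\ge17/21$ for each $i$.

**The sequential value.** The total variance of the run is $\sum_{j\le r}\lambda_j\le4\theta\ln(1+r)$. Since $q<2\sqrt r$ and $h<1+\frac12\log_2r$, this is at most

$$
2^{(5\sqrt2+o(1))\sqrt{\log_2r}}\sqrt r.
$$

Part 2 follows from $5\sqrt2<8$. The lower bound on $\rho(r,p)$ is Theorem 4.2. ∎

*Remark 6.5 (The joint solution can explain all the variance).* Suppose that $N$ is instead the largest power of $4$ with $7N\le r$. For each $j\le4$, choose some $l\ne j$ and place the columns of $\Phi_jB_l$ in the $j$-th main block. Together with the vectors $\mathbf 1_{c,i}/\sqrt s$, these form $7N$ admissible vectors whose span contains the range of (5).

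Extend them to $r$ admissible vectors using zero-sum vectors in one private block. This shows that $\mathrm{OPT}_r=\operatorname{tr}(Q)\ge N>r/28$. An exact run still begins with $x_1,\dots,x_{3N}$, and by Lemma 6.3 each later step gains at most $\theta/(3N)$. It therefore explains only an $r^{-1/2+o(1)}$ fraction of $\operatorname{tr}(Q)$.

*Remark 6.6 (Smaller sparsity).* Let $r'=\min\{r,\lfloor\sqrt p\rfloor\}$ be sufficiently large. Take the direct sum of $\lceil r/r'\rceil$ copies of the example for $(r',p)$. Choose the first component of every copy, then the second component of every copy, and so on, until $r$ components have been chosen.

This run is exact, by the argument of [6, Theorem 5.1]. Indeed, each block of a feasible vector is $p$-sparse and orthogonal to the components chosen in that block. Its Rayleigh quotient is therefore at most the variance of the next listed component. It follows that

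$$
\rho(r,p)\le2\cdot2^{8\sqrt{\log_2r'}}/\sqrt{r'}.
$$

Together with Proposition 3.2, this shows that $\rho(r,p)\to0$ if and only if $\min\{r,p\}\to\infty$.

## 7 Discussion for future works

**Path selection.** The example in [6, Section 8] attributes joint suboptimality to a choice between tied components. In Theorem 6.4 there is only one path, and its loss already matches the universal bound up to a factor $r^{o(1)}$. No rule for selecting among exact paths can therefore improve the exponent. A method with a better exponent must sometimes give up optimality in (1).

**Remaining gaps.** Theorem 4.2 holds for every $r$, but Theorem 6.4 is asymptotic. Its constants are very large, and it says nothing about instances of practical size. We do not know whether the factor $2^{O(\sqrt{\log r})}$ can be removed. We also do not know whether the hypothesis $p\ge r^2$ can be weakened to $p\ge r$, which still makes every subproblem feasible. At $p=r$, our results place the ratio between $1/(8\sqrt r)$ and $r^{-1/4+o(1)}$.

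## A Formal Proof of the Decomposition Theorem

We prove the dual form of Theorem 5.1(3): a vector with small coefficients in three bases has nearly flat coefficients in the frame. The argument uses the stabilizer formalism. Expanding moments over binary subspaces is a standard idea in the study of random stabilizer states [15, 16]. The estimates needed here are proved below.

### A.1 The bases and the frame vectors

Identify $\mathbb R^N$ with the real functions on $\Gamma=\mathbb F_q^2$, viewed as a vector space of dimension $2h$ over $\mathbb F_2$. Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. For $a=(a',a'')$ and $b=(b',b'')$ in $\Gamma$, and $c\in\mathbb F_q$, put

$$
[a,b]=\operatorname{Tr}(a'b''+a''b'),\qquad\kappa_c(a)=\operatorname{Tr}(ca'a'').
$$

The form $[\cdot,\cdot]$ is alternating and nondegenerate, and $\kappa_1(a+b)=\kappa_1(a)+\kappa_1(b)+[a,b]$.

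Let $\mathcal B_\infty$ be the standard basis, indexed by $\xi\in\Gamma$. For $c\in\mathbb F_q$, let $\mathcal B_c$ be the orthonormal basis of functions

$$
a\mapsto q^{-1}(-1)^{\kappa_c(a)+[\xi,a]},\qquad\xi\in\Gamma.
$$

For $c\ne0$, summing first over $a''$ gives

$$
\sum_{a\in\Gamma}(-1)^{\kappa_c(a)+[\xi,a]}=q\,(-1)^{\kappa_{1/c}(\xi)}.
\tag{6}
$$

Thus vectors from different bases have inner product $\pm1/q$. Take any four of these bases as the columns of $B_1,\dots,B_4$. This proves Theorem 5.1(1).

The following orthogonal maps permute the bases, up to the signs and order of their vectors.

- Multiplication by $(-1)^{\kappa_\gamma}$ acts on the labels by $c\mapsto c+\gamma$.
- For $\gamma\ne0$, the substitution $a'\mapsto\gamma a'$ acts by $c\mapsto\gamma c$.
- The Fourier transform with kernel $q^{-1}(-1)^{[\xi,a]}$ acts by $c\mapsto1/c$, by (6).

These label maps generate $\mathrm{PGL}_2(\mathbb F_q)$, which is triply transitive on $\mathbb F_q\cup\{\infty\}$. Hence, for each $j$, some orthogonal map $O_j$ carries the bases $B_l$ with $l\ne j$ to $\mathcal B_\infty,\mathcal B_0,\mathcal B_1$, up to signs. It suffices to construct one isometry $\Phi$ satisfying Properties 2 and 3 for

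$$
\mathcal D=\mathcal B_\infty\cup\mathcal B_0\cup\mathcal B_1,
$$

and then to set $\Phi_j=\Phi O_j$.

An $\mathbb F_2$-subspace of $\Gamma$ is *isotropic* if $[\cdot,\cdot]$ vanishes on it, and *Lagrangian* if it also has dimension $h$. For a Lagrangian subspace $V$, define

$$
\varphi_{V,b,\xi}(a)=q^{-1/2}\,\mathbf 1\{a\in b+V\}\,(-1)^{[\xi,a]}.
$$

Up to sign, this vector depends only on the cosets of $b$ and $\xi$ modulo $V$. Choosing coset representatives gives an orthonormal basis, which we take as the columns of a matrix $\Psi_V$.

For every $f\in\mathcal D$, the vector $\Psi_V^\top f$ is $q$-sparse. Indeed, a member of $\mathcal B_\infty$ is supported in one coset of $V$. A member of $\mathcal B_0\cup\mathcal B_1$ restricts to a multiple of a single basis vector on each of the $q$ cosets, because $\kappa_1$ is affine on every coset.

Finally, define

$$
\mathcal K=\{v\in\mathbb R^N:\ \|v\|_2\le1,\ \ |\langle v,f\rangle|\le q^{-1/2}\text{ for all }f\in\mathcal D\}.
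$$

### A.2 A bound for stabilized tensors

For $u=(u',u'')\in\mathbb F_2^2$ and $g\in\Gamma$, define an orthogonal operator on $\mathbb R^N$ by

$$
(S_{u,g}f)(a)=(-1)^{u''[g,a]}f(a+u'g).
$$

For $u=(0,1),(1,0),(1,1)$, these operators are diagonal in $\mathcal B_\infty,\mathcal B_0,\mathcal B_1$, respectively. The eigenvalue on the vector indexed by $\xi$ is $(-1)^{[\xi,g]}$, multiplied in the last case by $(-1)^{\kappa_1(g)}$. For $\ell\in(\mathbb F_2^2)^t$, write $S_{\ell,g}=\bigotimes_{i=1}^tS_{\ell_i,g}$.

**Lemma A.1.** *Let $L$ be a subspace of $(\mathbb F_2^2)^t$. Suppose that $T\in(\mathbb R^N)^{\otimes t}$ satisfies $S_{\ell,g}T=\pm T$ for all $\ell\in L$ and $g\in\Gamma$. Then every $v\in\mathcal K$ satisfies*

$$
|\langle T,v^{\otimes t}\rangle|\le q^{-(\dim L)/2}\,\|T\|_2.
$$

*Proof.* We use induction on $t$. The case $t=0$ is trivial.

**Case 1: some coordinate projection $L\to\mathbb F_2^2$ is onto.** Assume it is the last one. Regard $T$ as a matrix whose columns are indexed by the last tensor factor. The hypothesis implies that $T^\top T$ commutes with every $S_{u,g}$. Taking $u=(0,1)$ shows that $T^\top T$ is diagonal. Taking $u=(1,0)$ then shows that it is a multiple of the identity. Its trace is the squared Euclidean norm $\|T\|_2^2$ of the tensor, so

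$$
\|Tv\|_2\le\|T\|_2/q.
$$

The tensor $Tv$ has $t-1$ factors. It satisfies the hypothesis for the subspace $\{\ell\in L:\ell_t=0\}$, which has dimension $\dim L-2$. The induction hypothesis gives the claim.

**Case 2: every coordinate projection has dimension at most one.** There are nonzero $u_1,\dots,u_t\in\mathbb F_2^2$ and a subspace $C\subseteq\mathbb F_2^t$, with $\dim C=\dim L$, such that

$$
L=\{(c_1u_1,\dots,c_tu_t):c\in C\}.
$$

In the $i$-th factor, use the basis $\{f_{i,\xi}\}_{\xi\in\Gamma}\subset\mathcal D$ that diagonalizes the operators $S_{u_i,g}$. Let $\Xi\subseteq\Gamma^t$ be the support of $T$ in the product basis.

All basis vectors indexed by $\Xi$ have the same eigenvalue under each $S_{\ell,g}$ with $\ell\in L$. Hence $\sum_ic_i\xi_i$ is constant on $\Xi$ for every $c\in C$. By Gaussian elimination, there are $\dim L$ coordinates $\xi_i$ that are determined on $\Xi$ by the others.

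Bound $\langle v,f_{i,\xi_i}\rangle^2$ by $1/q$ in these coordinates, and sum over the remaining coordinates using $\|v\|_2\le1$. This gives

$$
\sum_{\xi\in\Xi}\prod_{i=1}^t\langle v,f_{i,\xi_i}\rangle^2\le q^{-\dim L}.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Moments of a random frame coefficient

We use two standard facts.

- A symplectic space of dimension $2m$ over $\mathbb F_2$ has $\prod_{i=1}^m(2^i+1)$ Lagrangian subspaces; see, for example, [15].
- In the lattice of binary subspaces, the Möbius function of a pair $C'\subseteq C$ with $\dim C-\dim C'=m$ equals $(-1)^m2^{m(m-1)/2}$ [17].

**Lemma A.2.** *Let $V$ be a uniformly random Lagrangian subspace, and let $b,\xi\in\Gamma$ be uniform, all three independent. For $v\in\mathcal K$, put $Z=q\langle v,\varphi_{V,b,\xi}\rangle$. For every even $t$ with $2\le t\le h$,*

$$
\mathbb E\,Z^t\le2^{3t^2}.
$$

*Proof.* **Expansion.** For $a=(a_1,\dots,a_t)\in\Gamma^t$, let $D(a)$ be the span of the vectors $a_i+a_t$. Averaging over $\xi$ and $b$ gives

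$$
\mathbb E\,Z^t=q^{t/2-1}\sum_{a\in\Gamma^t}\mathbf 1\Big\{\sum_ia_i=0\Big\}\,\Pr[D(a)\subseteq V]\,\prod_iv(a_i).
\tag{7}
$$

The probability is zero unless $D(a)$ is isotropic. If $D(a)$ is isotropic of dimension $d$, the Lagrangian subspaces containing it correspond to those of $D(a)^\perp/D(a)$. The probability is then

$$
\pi_d=\prod_{i=0}^{d-1}(2^{h-i}+1)^{-1}\le2^{t^2/2}q^{-d}.
$$

**Linear relations.** Let $E\subset\mathbb F_2^t$ be the subspace of vectors of even weight. Put

$$
C(a)=\Big\{c\in E:\sum_ic_ia_i=0\Big\},
$$

so that $\dim D(a)=t-1-\dim C(a)$. For a subspace $C\subseteq E$, define $w(C)=\pi_{t-1-\dim C}$ if $C$ contains the all-ones vector, and $w(C)=0$ otherwise. Since $t$ is even, the weight of $a$ in (7) equals $w(C(a))$ times the indicator that $D(a)$ is isotropic.

By Möbius inversion, there are coefficients $\gamma(C)$, independent of $a$, with

$$
w(C(a))=\sum_{C\subseteq C(a)}\gamma(C).
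$$

There are at most $2^{t^2}$ subspaces of $E$, and the Möbius function has absolute value at most $2^{t^2/2}$. Therefore

$$
|\gamma(C)|\le2^{3t^2/2}\max_{C'\subseteq C}w(C')\le2^{2t^2}q^{-(t-1-\dim C)}.
\tag{8}
$$

**Isotropy.** The indicator that $D(a)$ is isotropic equals

$$
\prod_{i<j<t}\frac{1+(-1)^{[a_i+a_t,\,a_j+a_t]}}2.
$$

Expanding the product expresses it as an average of functions $(-1)^{\sum_{i<j}\beta_{ij}[a_i,a_j]}$. Here each $\beta$ is a symmetric binary $t\times t$ matrix with zero diagonal. Thus (7) becomes

$$
\mathbb E\,Z^t=q^{t/2-1}\sum_{C\subseteq E}\gamma(C)\,\operatorname{avg}_\beta\langle T_{C,\beta},v^{\otimes t}\rangle,
\tag{9}
$$

where

$$
T_{C,\beta}(a)=\mathbf 1\{C\subseteq C(a)\}\,(-1)^{\sum_{i<j}\beta_{ij}[a_i,a_j]}.
$$

**Application of Lemma A.1.** The tensor $T_{C,\beta}$ has $N^{t-\dim C}$ nonzero entries, so its norm is $q^{t-\dim C}$. Let $C^\perp$ be the dual of $C$ in $\mathbb F_2^t$.

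For $x\in C^\perp$ and $g\in\Gamma$, the substitution $a_i\mapsto a_i+x_ig$ preserves the support of $T_{C,\beta}$. Since $[g,g]=0$, it multiplies the value at $a$ by $(-1)^{\sum_i(\beta x)_i[g,a_i]}$. For $c\in C$, the function $(-1)^{\sum_ic_i[g,a_i]}$ equals $1$ on that support. Hence $T_{C,\beta}$ satisfies the hypothesis of Lemma A.1 for

$$
L=\big\{\big(x_i,(\beta x+c)_i\big)_{i\le t}:\ x\in C^\perp,\ c\in C\big\},
$$

which has dimension $t$. It follows that

$$
|\langle T_{C,\beta},v^{\otimes t}\rangle|\le q^{t/2-\dim C}.
$$

Together with (8), this shows that each subspace $C$ contributes at most $2^{2t^2}$ to (9). There are at most $2^{t^2}$ such subspaces. ∎

### A.4 Proof of Theorem 5.1

**Large coefficients in one basis.** For $v\in\mathcal K$, let $F_V(v)$ be the Euclidean distance from $\Psi_V^\top v$ to the cube $[-\Lambda/q,\Lambda/q]^N$. The function $F_V$ is $1$-Lipschitz and takes values in $[0,1]$.

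Choose an even integer $t\in[\sqrt h+2,\sqrt h+4]$. Since $h\ge700$, we have $t\le h$ and $3t^2\le4h$. By Lemma A.2,

$$
\mathbb E\,F_V(v)^2=\mathbb E\,(|Z|-\Lambda)_+^2\le\frac{\mathbb E\,Z^t}{\Lambda^{t-2}}\le2^{3t^2-5h}\le\frac1q.
$$

**Choice of $M$ bases.** Let $V_1,\dots,V_M$ be independent uniformly random Lagrangian subspaces. Since $e^y\le1+2y$ on $[0,1]$, each fixed $v\in\mathcal K$ satisfies $\mathbb E\exp\big(\sum_mF_{V_m}(v)^2\big)\le e^{2M/q}$. Markov's inequality gives

$$
\Pr\Big[\sum_mF_{V_m}(v)^2\ge\frac{2M}q+2hN\Big]\le e^{-2hN}.
$$

By the usual volume bound, $\mathcal K$ contains a $q^{-1/2}$-net of size at most $(3\sqrt q)^N\le e^{hN}$. Fix $V_1,\dots,V_M$ for which the displayed event occurs at no point of this net. Using $M\ge q^3/100$ and the Lipschitz property, we obtain, for every $v\in\mathcal K$,

$$
\Big(\frac1M\sum_mF_{V_m}(v)^2\Big)^{1/2}\le\frac{\sqrt{2+200h}+1}{\sqrt q}\le\frac\Lambda{\sqrt q}.
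\tag{10}
$$

Define

$$
\Phi v=M^{-1/2}\big(\Psi_{V_1}^\top v,\dots,\Psi_{V_M}^\top v\big).
$$

This is an isometry. By Section A.1, $\Phi f$ has at most $Mq=s$ nonzero entries for every $f\in\mathcal D$. This proves Property 2.

**Duality.** By (10), for each $v\in\mathcal K$ we can write $\Phi v=y+y'$, where

$$
\|y\|_\infty\le\frac\Lambda{q\sqrt M}=\frac\Lambda{\sqrt{qs}},\qquad\|y'\|_2\le\frac\Lambda{\sqrt q}.
$$

Consequently, for every $z\in\mathbb R^{MN}$,

$$
\langle\Phi^\top z,v\rangle\le\frac{\Lambda}{\sqrt q}\|z\|_*\qquad\text{for all }v\in\mathcal K.
$$

Let $\mathcal C$ be the convex hull of the Euclidean unit ball and the vectors $\pm\sqrt q\,f$ with $f\in\mathcal D$. This set is compact, and its polar is $\mathcal K$. By the bipolar theorem,

$$
\Phi^\top z\in\frac{\Lambda\|z\|_*}{\sqrt q}\,\mathcal C.
$$

Thus $\Phi^\top z$ is a linear combination of $\mathcal D$ whose coefficients have $\ell_1$-norm at most $\Lambda\|z\|_*$, plus a vector of Euclidean norm at most $\Lambda\|z\|_*/\sqrt q$. This is Property 3. ∎
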